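# Doubly Conditional Reflected BSDEs with Quadratic Drivers and a Partially Observed Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider backward stochastic differential equations (BSDEs) of quadratic growth whose conditional expectation is reflected between two obstacles. The subfiltration is generated by some of the coordinates of the Brownian motion. The data are bounded. The obstacles are continuous, do not touch, and satisfy the Mokobodski condition with bounded supermartingales. The driver satisfies the usual local Lipschitz condition and is adapted to the subfiltration, up to a bounded additive term.

We prove that a bounded solution exists if the positive or the negative part of the driver is subquadratic. This includes convex and concave drivers, and no smallness or Markov assumption is needed. The solution is unique if the local Lipschitz constant in $z$ is $o(|z|)$, and this condition is sharp. For a nonnegative radial driver that vanishes at the origin and has a Lipschitz gradient, uniqueness holds for all data exactly when nothing is observed, everything is observed, or the driver is $o(|z|^2)$. Thus the driver $\frac12|z|^2$ gives a well-posed equation under full information and under no information, but can give a continuum of bounded solutions in between.

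**MSC-classification**: 60H10

## 1 Introduction

El Karoui et al. [6] added to a BSDE a minimal increasing process that keeps the solution above an obstacle, and Cvitanić and Karatzas [5] treated two obstacles. Briand, Elie and Hu [3] constrained the law of the solution instead, by means of a deterministic pushing process. Hu, Huang and Li [11] connected these theories by conditioning on a subfiltration $\mathbb G$ of the Brownian filtration $\mathbb F$. Li [19] added a second obstacle, which leads to

$$
\begin{cases}
Y_t=\xi+\int_t^T f(s,Y_s,Z_s)\,ds-\int_t^T Z_s\,dB_s+K_T-K_t,\\
\mathsf E[L_t|\mathcal G_t]\le \mathsf E[Y_t|\mathcal G_t]\le \mathsf E[U_t|\mathcal G_t],\\
K=K^+-K^-,\quad K^\pm \text{ nondecreasing and }\mathbb G\text{-adapted},\\
\int_0^T\mathsf E[Y_t-L_t|\mathcal G_t]\,dK^+_t=\int_0^T\mathsf E[U_t-Y_t|\mathcal G_t]\,dK^-_t=0.
\end{cases}\tag{1.1}
$$

The main theorem of [19] gives existence and uniqueness for Lipschitz drivers under the Mokobodski condition.

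Exponential utility and entropic risk measures lead to drivers that are quadratic in $z$. Kobylanski's theory [18] has been extended to the two extreme cases of (1.1): see [1] for $\mathbb G=\mathbb F$ and [10, 13, 21] for trivial $\mathbb G$. For intermediate information we know of no result beyond Lipschitz drivers. The quadratic results of [20] concern a different equation, with a pathwise constraint and an $\mathbb F$-adapted $K$.

There are two obstructions. As noted in [19], equation (1.1) has no general comparison theorem. Moreover, the change of measure that gives uniqueness for quadratic equations [12] alters the conditional expectations in the constraint.

In this paper $\mathbb G$ is generated by $d_0$ of the $d$ coordinates of $B$. We work under Assumptions (H1) and (H2) of Section 3. They require bounded data, a bounded Mokobodski condition, and a locally Lipschitz quadratic driver that is observable up to a bounded term. Our results are the following.

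- If $f^+$ or $f^-$ is $o(|z|^2)$, then (1.1) has a bounded solution (Theorem 4.3).
- If the local Lipschitz constant of $f$ in $z$ is $o(|z|)$, the bounded solution is unique (Theorem 3.4).
- Let $f(z)=\varphi(|z|)$, where $\varphi\ge0$ is even, $\varphi(0)=0$ and $\varphi'$ is Lipschitz. Then (Corollary 5.4)
$$
\text{uniqueness holds for all data}\iff d_0\in\{0,d\}\ \text{ or }\ \varphi(r)=o(r^2)\text{ as }r\to\infty .
$$
In every other case there are deterministic obstacles and a finitely valued $\xi$ for which the possible values of $Y_0$ fill an interval (Theorem 5.1).

The mechanism is as follows. While $\mathsf E[Y_t|\mathcal G_t]$ stays on a constant obstacle, we have $dK_t=-\mathsf E[f(t,Y_t,Z_t)|\mathcal G_t]\,dt$. The scalar equation then behaves like a fully coupled quadratic system, with one component for each unobserved scenario. Even two-dimensional quadratic systems may have no solution [9]. For finite systems, global results are known in the Markovian case [25] and under structural conditions [7, 14, 15]. Wang [24] obtains existence and generic uniqueness for a system arising in a two-player game. These results cover neither infinitely many components nor reflection.

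Our existence proof compares copies of $Y$ that share the observed path, so that $K$ cancels. This is combined with a compactness lemma for families of processes that are stable under pasting. The lemma uses two classical devices: measurably chosen subsequences [16] and the Mittag-Leffler argument for inverse limits [2]. Our contraction arguments in BMO follow Tevzadze [23].

For non-uniqueness, we linearize around an explicit solution and obtain a product of noncommuting random matrices. Its mean norm grows exponentially even along paths on which the solution returns to its starting point. That linear systems with BMO coefficients can lose uniqueness is known from [15], which builds on an example of Émery; see also [14]. The point here is that conditional reflection produces such a system from a deterministic scalar driver.

Section 2 fixes the notation and recalls two known results. Section 3 contains the a priori estimates and the uniqueness results. Existence is proved in Section 4 and non-uniqueness in Section 5.

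## 2 Notation and known results

Let $T>0$ and $d=d_0+d_1\ge1$. We work on the completed product $\Omega^{\rm o}\times\Omega^{\rm u}$ of two Wiener spaces of dimensions $d_0$ and $d_1$. The canonical process is $B=(B^{\rm o},B^{\rm u})$, with observed part $B^{\rm o}$ and unobserved part $B^{\rm u}$. We split $Z=(Z^{\rm o},Z^{\rm u})$ in the same way. The augmented filtrations of $B$ and $B^{\rm o}$ are $\mathbb F$ and $\mathbb G$.

Write $\mathsf E_t=\mathsf E[\,\cdot\,|\mathcal F_t]$ and $\bar X=\mathsf E[X|\mathcal G_T]$. The bar is integration over $\Omega^{\rm u}$. It commutes with $\mathsf E_t$ and maps $\int Z\,dB$ to $\int\bar Z^{\rm o}dB^{\rm o}$. For adapted $X$ we have $\bar X_t=\mathsf E[X_t|\mathcal G_t]$.

We use the following spaces and norms.

- $\mathcal S^\infty$: bounded continuous adapted processes, with norm $\|\cdot\|_\infty$.
- $\mathcal H^q$: progressive processes $Z$ with $(\int_0^T|Z_t|^2dt)^{1/2}\in L^q$.
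- $\mathcal A^2_{\mathbb G}$: continuous nondecreasing $\mathbb G$-adapted processes $K$ with $K_0=0$ and $K_T\in L^2$.
- $\|h\|_*=\sup_\tau\|\mathsf E_\tau\int_\tau^T|h_s|ds\|_{L^\infty}$ and $\|Z\|_{\rm BMO}=\||Z|^2\|_*^{1/2}$. The supremum is over stopping times or, equivalently, over deterministic times.

Note that $\|\bar h\|_*\le\|h\|_*$ and $\||Z||Z'|\|_*\le\|Z\|_{\rm BMO}\|Z'\|_{\rm BMO}$.

**Lemma 2.1** ([17, Chapters 2 and 3]). *Let $\|\beta\|_{\rm BMO}\le C$. Then $\mathsf E(\int_0^T|\beta_t|^2dt)^k\le k!\,C^{2k}$ for all $k\in\mathbb N$. The stochastic exponential of $\int\beta\,dB$ is the density process of a probability $\mathsf Q$. There are $p\in(1,\infty)$ and $C'$, depending only on $C$, such that for all $X\in L^p$,*
$$
\mathsf E^{\mathsf Q}_t|X|\le C'(\mathsf E_t|X|^p)^{1/p}.\tag{2.1}
$$

In particular, $\int Z\,(dB-\beta\,dt)$ is a square integrable $\mathsf Q$-martingale for every $Z\in{\rm BMO}$.

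**Theorem 2.2** ([5, 22]; see [4] for $d_0=0$). *Let $l<u$ be $\mathbb G$-adapted processes in $\mathcal S^\infty$ with $l_T\le0\le u_T$. Suppose that a difference of two nonnegative $\mathbb G$-supermartingales in $\mathcal S^\infty$ lies between them. Then there is a unique $K=K^+-K^-$, with $K^\pm\in\mathcal A^2_{\mathbb G}$, such that $V_t=\mathsf E_t[K_T-K_t]$ satisfies*
$$
l\le V\le u,\qquad \int_0^T(V_t-l_t)\,dK_t^+=\int_0^T(u_t-V_t)\,dK_t^-=0.
$$
*The process $V$ is the value of the Dynkin game with rewards $l,u$ and terminal reward $0$.*

For two pairs of obstacles, the game representation gives
$$
|V_t-V'_t|\le\Big\|\sup_{s\ge t}\big(|l_s-l'_s|\vee|u_s-u'_s|\big)\Big\|_{L^\infty}.\tag{2.2}
$$

## 3 Doubly conditional reflected BSDEs with bounded data

A *bounded solution* of (1.1) is a solution with $Y\in\mathcal S^\infty$, $Z\in\mathcal H^2$ and $K^\pm\in\mathcal A^2_{\mathbb G}$. Our standing assumptions are as follows.

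**(H1)** $f(t,y,z)=c_t+g(t,y,z)$, where $c$ is $\mathbb F$-progressive and $g(\cdot,y,z)$ is $\mathbb G$-progressive. For some $\lambda>0$ we have $|c_t|+|g(t,0,0)|\le\lambda$ and
$$
|g(t,y,z)-g(t,y',z')|\le\lambda|y-y'|+\lambda(1+|z|+|z'|)|z-z'|.
$$

**(H2)** $\xi\in L^\infty(\mathcal F_T)$, $L,U\in\mathcal S^\infty$, $L<U$ on $[0,T]$, and $\bar L_T\le\bar\xi\le\bar U_T$. There are nonnegative supermartingales $H^1,H^2\in\mathcal S^\infty$ with $L\le H^1-H^2\le U$.

We also use two growth conditions.

**(H3)** For some $\iota\in\{-1,1\}$ and every $\varepsilon>0$, there is $C_\varepsilon$ such that $\iota f(t,0,z)\ge-C_\varepsilon-\varepsilon|z|^2$.

**(H4)** For every $\varepsilon>0$, there is $C_\varepsilon$ such that
$$
|f(t,y,z)-f(t,y,z')|\le(C_\varepsilon+\varepsilon|z|+\varepsilon|z'|)|z-z'|.
$$

Under (H1), condition (H3) holds if $f$ is convex or concave in $z$. It also follows from (H4).

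Replacing $L,U,H^i$ by $\bar L,\bar U,\bar H^i$, we assume that these processes are $\mathbb G$-adapted. Replacing $(Y,Z,K)$ by its negative if necessary, we assume that $\iota=1$. The results of this section also hold on subintervals of $[0,T]$, with the same proofs and constants.

We begin with drivers that do not depend on $(y,z)$.

**Lemma 3.1.** *Assume (H2) and let $\|h\|_*<\infty$. Then (1.1) with driver $h$ has a unique bounded solution. For two such drivers,*
$$
\|Y-Y'\|_\infty+\|Z-Z'\|_{\rm BMO}\le7\|h-h'\|_*.
$$

**Proof.** Put $X_t=\mathsf E_t[\xi+\int_t^Th_sds]$. Then $\bar X$ is a difference of nonnegative $\mathbb G$-supermartingales in $\mathcal S^\infty$. Equation (1.1) says exactly that $Y=X+V$, where $(V,K)$ is given by Theorem 2.2 for the obstacles $L-\bar X$ and $U-\bar X$, and $Z$ is given by martingale representation. This proves the first claim.

Denote differences by a hat and put $a=\|\hat h\|_*$. We have $\|\hat X\|_\infty\le a$, so (2.2) gives $\|\hat Y\|_\infty\le2a$. Decompose
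$$
\hat Y_t=\mathsf E_t\int_t^T\big(\hat h_s-\overline{\hat h_s}\big)ds+\overline{\hat Y_t}.
$$
Both terms are bounded by $2a$ and vanish at $T$. The Skorokhod conditions give $\overline{\hat Y}\,d\hat K\le0$. By Itô's formula for the squares, the martingale integrands of the two terms have squared BMO norms at most $8a^2$ and $4a^2$. Finally, $2+\sqrt8+2<7$. ∎

The next lemma bounds $K^+$ and $K^-$ separately. Its proof uses the alternating hitting times of the starting and stopping problem in [19].

**Lemma 3.2.** *Assume (H2). Let $(Y,Z,K)$ be a bounded solution with a driver $h$ such that $\mathsf E\int_0^T|h_t|dt<\infty$. Then*
$$
\mathsf E_t[K^\pm_T-K^\pm_t]\le C+\mathsf E_t\int_t^T(\bar h_s)^\mp ds,
$$
*where $C$ depends only on the bounds of $L,U,H^1,H^2$.*

**Proof.** Let $A^i$ be the increasing process in the Doob–Meyer decomposition of $H^i$. Then $X=\bar Y-H^1+H^2$ satisfies
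$$
dX=-\bar h\,dt-dK+dA^1-dA^2+dN
$$
for a square integrable martingale $N$. Set $\sigma_0=t$ and
$$
\tau_k=\inf\{s\ge\sigma_{k-1}:\bar Y_s=L_s\}\wedge T,\qquad \sigma_k=\inf\{s\ge\tau_k:\bar Y_s=U_s\}\wedge T.
$$
By continuity and $L<U$, these times reach $T$ after finitely many steps.

On $[t,T]$, the process $K^+$ increases only on $I=\bigcup_k[\tau_k,\sigma_k]$, and $K^-$ does not increase there. We have $X_{\tau_k}\le0$ if $\tau_k<T$, and $X_{\sigma_k}\ge0$ if $\sigma_k<T$. Summing over the intervals gives
$$
K_T^+-K_t^+\le\|X\|_\infty+\int_t^T(\bar h_s)^-ds+A^1_T-A^1_t+\int_t^T1_I\,dN.
$$
Take $\mathsf E_t$ and use $\mathsf E_t[A^1_T-A^1_t]\le\|H^1\|_\infty$. The proof for $K^-$ is symmetric. ∎

**Proposition 3.3.** *Under (H1)–(H3), every bounded solution satisfies*
$$
\|Y\|_\infty+\|Z\|_{\rm BMO}+\mathsf E\big[(K_T^+)^2+(K_T^-)^2\big]\le M.
$$
*Here $M$ depends only on $T$, $\lambda$, the constants in (H3), and the bounds of $\xi,L,U,H^1,H^2$.*

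**Proof. Step 1.** We bound $Z$ and $K^\pm$ with constants that may depend on $\|Y\|_\infty$. Put
$$
f_t=f(t,Y_t,Z_t),\qquad e_t=\mathsf E_t\int_t^T|Z_s|^2ds,\qquad k^\pm_t=\mathsf E_t[K_T^\pm-K_t^\pm].
$$
We have $|f_t|\le C+2\lambda|Z_t|^2$. For $\mu=4\lambda+2$, the identity
$$
de^{\mu Y}=\mu e^{\mu Y}\Big[\big(\tfrac\mu2|Z|^2-f\big)dt-dK^++dK^-+Z\,dB\Big]
$$
gives $e_t+k_t^-\le C_1(1+k_t^+)$. Lemma 3.2 and (H3) give $k_t^+\le C'_\varepsilon+\varepsilon\bar e_t$.

Choose $\varepsilon=1/(2C_1)$, so that $e_t+k^-_t\le C+\frac12\bar e_t$. Since $\bar e_t$ is finite, taking the bar shows that $\bar e_t\le2C$. Hence $e$, $k^+$ and $k^-$ are bounded. So is $\mathsf E(K_T^\pm)^2=2\mathsf E\int_0^Tk^\pm_t\,dK^\pm_t$.

**Step 2.** We bound $Y$. On $\Omega^{\rm o}\times\Omega^{\rm u}\times\Omega^{\rm u}$, let a prime denote evaluation at the second unobserved path. Put
$$
\hat B=(B^{\rm o},B^{\rm u},B'^{\rm u}),\qquad D=Y-Y',\qquad \Sigma=(Z^{\rm o}-Z'^{\rm o},Z^{\rm u},-Z'^{\rm u}).
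$$
We have $K'=K$, $g'=g$ and $|Z-Z'|\le\sqrt2|\Sigma|$. Therefore
$$
dD=-(a+\beta\cdot\Sigma)\,dt+\Sigma\,d\hat B,\qquad |a|\le2\lambda+\lambda|D|,\quad|\beta|\le\sqrt2\lambda(1+|Z|+|Z'|).\tag{3.1}
$$
By Step 1, $\beta\in{\rm BMO}$. Girsanov's theorem gives
$$
\|D_t\|_{L^\infty}\le2\|\xi\|_{L^\infty}+\lambda\int_t^T(2+\|D_s\|_{L^\infty})\,ds,
$$
and Gronwall's lemma bounds $D$ in terms of the data. Integrating $D$ over the second unobserved path gives $Y-\bar Y$. Since $L\le\bar Y\le U$, this bounds $Y$, and Step 1 completes the proof. ∎

**Theorem 3.4.** *Under (H1), (H2) and (H4), equation (1.1) has a unique bounded solution.*

**Proof.** Take $M\ge\|\xi\|_{L^\infty}$ as in Proposition 3.3. Consider an interval $[t_0,t_1]$ of length at most $\delta$. Let $\eta$ be an $\mathcal F_{t_1}$-measurable terminal value with $|\eta|\le M$ and $L_{t_1}\le\bar\eta\le U_{t_1}$. We use the norm $\|(y,z)\|=\|y\|_\infty+\|z\|_{\rm BMO}$.

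By Lemma 3.2 and Itô's formula for $Y^2$, the solution with driver $0$ has norm at most $R/2$, where $R\ge M$ does not depend on the interval or on $\eta$. Let $\Phi(y,z)$ be the pair $(Y,Z)$ given by Lemma 3.1 for the driver $f(\cdot,y,z)$. On the ball of radius $R$,
$$
\|\Phi(y,z)-\Phi(y',z')\|\le7\big(\lambda\delta+C_\varepsilon\sqrt\delta+2\varepsilon R\big)\|(y-y',z-z')\|.
$$
Also $\|\Phi(0,0)\|\le R/2+7\lambda\delta$. Choose $\varepsilon$ and then $\delta$ so that the Lipschitz constant is at most $1/4$ and $7\lambda\delta\le R/4$. Then $\Phi$ is a contraction of the ball.

Now proceed backward from $T$ in steps of length at most $\delta$. By Proposition 3.3 on $[t_0,T]$, each new terminal value is bounded by $M$, which gives existence. The same proposition places every bounded solution in the ball, which gives uniqueness. ∎

In the two extreme cases (H4) is not needed for uniqueness. The arguments are known (cf. [12, 13, 21]), and we include them to cover our assumptions.

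**Proposition 3.5.** *Assume (H1)–(H3) and $d_0\in\{0,d\}$. Then (1.1) has at most one bounded solution.*

**Proof.** The difference of two solutions satisfies
$$
d\hat Y=-\alpha\hat Y\,dt-d\hat K+\hat Z\,(dB-\beta\,dt),
$$
with $|\alpha|\le\lambda$ and $\beta\in{\rm BMO}$. Let $\mathsf Q$ be as in Lemma 2.1.

If $d_0=d$, then $\hat Y\,d\hat K\le0$, and so $|\hat Y_t|^2\le2\lambda\mathsf E^{\mathsf Q}_t\int_t^T|\hat Y_s|^2ds$.

If $d_0=0$, then $V_t=K_T-K_t$ is deterministic. For $X=Y-V$ we obtain $|\hat X_t|\le\lambda\int_t^T\|\hat Y_s\|_{L^\infty}ds$. By (2.2), applied to the obstacles $L-\bar X$ and $U-\bar X$, the same bound holds for $\hat V_t$.

In both cases Gronwall's lemma gives $\hat Y=0$, and then $\hat Z=0$ and $\hat K=0$. ∎

## 4 Existence for quadratic drivers

We truncate the driver and select a convergent sequence of approximate solutions. Let $\mathbb D=\{jT2^{-k}:k\ge0,\ 0\le j\le2^k\}$. Let $\mathcal X_t$ be the space of $\mathcal G_t$-measurable random variables with values in the cube $[-M,M]^{\mathbb N}$. With convergence in probability, it is a complete separable metric space.

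For $I\subset\mathbb D$, call $\mathcal A\subset\prod_{t\in I}\mathcal X_t$ *stable* if, for all $x,x'\in\mathcal A$, $s\in I$ and $G\in\mathcal G_s$, there is $x''\in\mathcal A$ with
$$
x''_t=x_t1_G+x'_t1_{G^c}\qquad\text{for all }t\in I,\ t\ge s.
$$
Nothing is required of $x''$ before time $s$.

**Lemma 4.1.** *Let $\mathcal A_1\supset\mathcal A_2\supset\cdots$ be nonempty stable subsets of $\prod_{t\in\mathbb D}\mathcal X_t$. Then there are $x^n\in\mathcal A_n$ such that $x^n_t$ converges in probability for every $t\in\mathbb D$.*

**Proof. Step 1.** Let $I$ be finite, and let $\mathcal B_k$ be decreasing nonempty stable subsets of $\prod_{t\in I}\mathcal X_t$. We show that $\mathcal B=\bigcap_k\operatorname{cl}\mathcal B_k$ is nonempty and stable.

Fix $s\in I$. Suppose that $x^k\in\mathcal B_k$ and that $x^k_t$ converges for all $t>s$. Passing to a subsequence, we may assume that the convergence is almost sure. There are $\mathcal G_s$-measurable indices $k_1<k_2<\cdots$ such that $x_s^{k_j}$ converges almost surely. This is the measurable Bolzano–Weierstrass lemma [16], applied to each coordinate and followed by a diagonal argument.

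Choose constants $m_j$ with $\mathsf P(k_j>m_j)\le2^{-j}$, and replace $k_j$ by $j$ on $\{k_j>m_j\}$. By the Borel–Cantelli lemma, convergence is preserved. Now $k_j\ge j$ takes finitely many values, so stability yields $\tilde x^j\in\mathcal B_j$ with $\tilde x^j_t=x_t^{k_j}$ for $t\ge s$. The sequence $\tilde x^j$ converges at $s$ and has the original limits after $s$.

By backward induction over $I$, we can thus obtain convergence at all earlier times without changing the later limits. In particular, $\mathcal B$ is nonempty. To prove stability, approximate two elements of $\mathcal B$ by elements of $\mathcal B_k$ and paste the approximations at time $s$. The pasted sequence converges at all $t\ge s$, and the same induction gives the required element of $\mathcal B$.

Taking $\mathcal B_k$ independent of $k$, we also see that closures of stable sets are stable when $I$ is finite.

**Step 2.** Let $I_n$ be finite sets increasing to $\mathbb D$, and let $\pi_n$ denote restriction to $I_n$. Restriction preserves stability. Consider sequences $(\mathcal C_n)$ of nonempty closed stable sets $\mathcal C_n\subset\prod_{t\in I_n}\mathcal X_t$ such that
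$$
\pi_n\mathcal C_{n+1}\subset\mathcal C_n\subset\bigcap_k\operatorname{cl}(\pi_n\mathcal A_k).
$$
By Step 1, the sets on the right form such a sequence. Order these sequences by inclusion.

For each $n$, the intersection along a chain equals the intersection of a decreasing sequence of its members, by the Lindelöf property. It is nonempty and stable by Step 1. Zorn's lemma therefore gives a minimal sequence $(\mathcal C_n)$. The sets $\operatorname{cl}(\pi_n\mathcal C_{n+1})$ form an admissible sequence contained in it. Hence $\pi_n\mathcal C_{n+1}$ is dense in $\mathcal C_n$.

Choose successively $y^n\in\mathcal C_n$ such that $y^{n+1}_t$ is within $2^{-n}$ of $y^n_t$ for all $t\in I_n$. Then choose $x^n\in\mathcal A_n$ within $2^{-n}$ of $y^n$ on $I_n$. Each sequence $(x^n_t)_n$ is Cauchy. ∎

Convergence at fixed times is not enough for a quadratic driver, because $|Z^n|^2$ could concentrate on short time intervals. The next lemma is used to exclude this.

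**Lemma 4.2.** *In the filtration of a Brownian motion $W$, let $l,u\in\mathcal S^\infty$, and suppose that*
$$
dX^n=-(a^n+\beta^n\cdot\Sigma^n)\,dt-dK^{n,+}+dK^{n,-}+\Sigma^ndW,\qquad l\le X^n\le u.
$$
*Here $K^{n,+}$ and $K^{n,-}$ are continuous, nondecreasing, start from $0$, and increase only on $\{X^n=l\}$ and $\{X^n=u\}$, respectively. Assume that*

*(i) $\|\beta^n\|_{\rm BMO}$, $\|\Sigma^n\|_{\rm BMO}$ and $\mathsf EK_T^{n,\pm}$ are bounded in $n$;*

*(ii) $|a^n|\le a$, where $\int_0^Ta_tdt$ has moments of all orders;*

*(iii) $X^n_t$ converges in probability for every $t\in\mathbb D$.*

*Then $\sup_t|X^n_t-X^m_t|\to0$ in probability as $n,m\to\infty$.*

**Proof. Step 1.** Let $\mathsf Q^n$ and $p$ be given by Lemma 2.1 for $\beta^n$, with $p$ independent of $n$. Set
$$
w_\delta=\sup_{0\le t-s\le\delta}\Big(|l_t-l_s|+|u_t-u_s|+\int_s^ta_rdr\Big).
$$
Then $w_\delta\to0$ in $L^p$ as $\delta\to0$.

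Let $s\le t\le s+\delta$ and $\tau=\inf\{r\ge s:X_r^n=l_r\}\wedge t$. The process $K^{n,+}$ is constant on $[s,\tau]$. Moreover $X^n_\tau\le X^n_t+w_\delta$, because $l_t\le X^n_t$. Hence $X^n_s\le\mathsf E_s^{\mathsf Q^n}[X^n_t+2w_\delta]$. Using $u$, we get the corresponding lower bound. By (2.1), for every bounded $\mathcal F_s$-measurable $x$,
$$
|X^n_s-x|^p\le C\,\mathsf E_s\big[|X^n_t-x|^p+w_\delta^p\big].\tag{4.1}
$$

**Step 2.** We show that the limit $(X_t)_{t\in\mathbb D}$ extends to a continuous process. By (i) and (ii), the sums $\sum_i\mathsf E|\mathsf E_{t_i}X_{t_{i+1}}-X_{t_i}|$ are bounded over all partitions in $\mathbb D$. Thus $X$ is a bounded quasimartingale. By the upcrossing inequality, it has almost surely one-sided limits $X_{t-}$ and $X_{t+}$ along $\mathbb D$ at every time. We set $X_{0-}=X_0$ and $X_{T+}=X_T$.

Inequality (4.1) passes to $X$ for $s,t\in\mathbb D$ and rational constants $x$. Its right side is a continuous martingale in $s$. Let $\theta$ be a stopping time. Let $\theta_k$ be the first point of the grid of mesh $T2^{-k}$ strictly after $\theta$, with $\theta_k=T$ if $\theta=T$. Letting $s\uparrow\theta$ and using optional sampling, we obtain
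$$
|X_{\theta-}-x|^p\le C\,\mathsf E_\theta\big[|X_{\theta_k}-x|^p+w^p_{T2^{1-k}}\big].
$$
As $k\to\infty$, the right side tends to $C|X_{\theta+}-x|^p$ in $L^1$. Since $x$ is an arbitrary rational number, $X_{\theta-}=X_{\theta+}$ almost surely.

The same argument with $s=\theta\in\mathbb D$ gives $X_\theta=X_{\theta+}$. The jumps of the adapted càdlàg process $(X_{t+})$ are exhausted by a sequence of stopping times, so this process is continuous.

**Step 3.** For a dyadic grid $(t_i)$ of mesh $\delta$, put $\Delta^n_\delta=\max_i|X^n_{t_{i+1}}-X^n_{t_i}|$. By (4.1) with $x=X^n_{t_i}$ and $t=t_{i+1}$,
$$
\max_i\sup_{s\in[t_i,t_{i+1}]}|X^n_s-X^n_{t_i}|^p\le C\sup_s\mathsf E_s\big[(\Delta^n_\delta)^p+w_\delta^p\big].
$$
Step 2 gives $\lim_{\delta\to0}\lim_n\mathsf E[(\Delta_\delta^n)^p+w_\delta^p]=0$. Doob's maximal inequality and (iii) complete the proof. ∎

We can now prove the first main result.

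**Theorem 4.3.** *Under (H1)–(H3), equation (1.1) has a bounded solution, and its component $Z$ belongs to BMO.*

**Proof. Step 1. Random truncations.** Let $\mathcal N_k$ be the set of bounded $\mathbb G$-progressive processes $N\ge k$. For $N\in\mathcal N_k$, put
$$
f^N(t,y,z)=f\Big(t,y,\frac{N_t\,z}{N_t\vee|z|}\Big).
$$
This driver is Lipschitz and satisfies (H1) and (H3) with the constants of $f$. By Theorem 3.4 it has a unique bounded solution $(Y^N,Z^N,K^N)$. The bound $M$ of Proposition 3.3 does not depend on $N$.

Given $N,N'\in\mathcal N_k$ and $G\in\mathcal G_s$, let $N''$ equal $k$ on $[0,s)$ and $N1_G+N'1_{G^c}$ on $[s,T]$. Uniqueness on $[s,T]$ gives
$$
Y^{N''}_t=Y^N_t1_G+Y_t^{N'}1_{G^c},\qquad t\ge s.\tag{4.2}
$$

For $t\in\mathbb D$, choose increasing finite $\sigma$-fields $\mathcal P_{t,j}$ that generate $\sigma(B^{\rm u}_r:r\le t)$. Let $x^N_t\in\mathcal X_t$ be the sequence of the variables $\overline{Y^N_t1_F}$, where $F$ runs through $\bigcup_j\mathcal P_{t,j}$. By (4.2), the sets $\mathcal A_k=\{x^N:N\in\mathcal N_k\}$ are stable. Lemma 4.1 yields $N_n\in\mathcal N_n$ whose solutions $(Y^n,Z^n,K^n)$ satisfy
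$$
\mathsf E[Y^n_t\,|\,\mathcal G_T\vee\mathcal P_{t,j}]\ \text{ converges in probability for all }t\in\mathbb D,\ j\ge1.\tag{4.3}
$$
Write $f^n_t=f^{N_n}(t,Y^n_t,Z^n_t)$. Then $|f^n|\le C+2\lambda|Z^n|^2$, so $\int_0^T|f^n_t|dt$ is bounded in every $L^q$, $q<\infty$.

**Step 2. Convergence at fixed times.** Fix $t\in\mathbb D$ and $j$. Split the unobserved path into its restriction $\omega_1$ to $[0,t]$ and its later increments $\omega_2$. Let $\omega_1^*$ be a conditionally independent copy of $\omega_1$ given $\mathcal P_{t,j}$, with $(\omega_1,\omega_1^*)$ independent of $(\omega^{\rm o},\omega_2)$. Put $X^*=X(\omega^{\rm o},\omega_1^*,\omega_2)$.

The map $X\mapsto X^*$ preserves laws and fixes the variables that depend on $\omega_1$ only through $\mathcal P_{t,j}$. By density, for every finite $p$,
$$
\varepsilon_j:=\|\xi-\xi^*\|_{L^p}+\|c-c^*\|_{L^p(dt\otimes d\mathsf P)}\longrightarrow0\qquad(j\to\infty).
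$$
On $[t,T]$, the equations for $Y^n$ and $Y^{n*}$ have the same Brownian increments, the same $K^n$, and the same observable part of the driver. Thus $Y^n-Y^{n*}$ solves a linear BSDE without reflection, with terminal value $\xi-\xi^*$ and source $c-c^*$. Its $y$-coefficient is bounded by $\lambda$. Its $z$-coefficient is bounded in BMO, uniformly in $n$ and $j$.

By (2.1), $\|Y^n_t-Y^{n*}_t\|_{L^p}\le C\varepsilon_j$ for some $p$ and $C$ independent of $n$ and $j$. Integrating out $\omega_1^*$ gives
$$
\sup_n\big\|Y^n_t-\mathsf E[Y^n_t|\mathcal G_T\vee\mathcal P_{t,j}]\big\|_{L^p}\le C\varepsilon_j .
$$
Together with (4.3), this shows that $Y^n_t$ converges in probability.

**Step 3. Uniform convergence.** Define $D^n$ and $\Sigma^n$ as in (3.1). Lemma 4.2 applies on the doubled space, with constant $l,u$ and no reflection. Hence $\sup_t|D^n_t-D^m_t|\to0$ in probability and, by boundedness, in $L^2$. Itô's formula gives
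$$
\mathsf E\int_0^T|\Sigma^n_t-\Sigma^m_t|^2dt\le C\big\|\sup_t|D^n_t-D^m_t|\big\|_{L^2}\to0.
$$
Integrate out the second unobserved path. We find that $Y^n-\bar Y^n$ converges uniformly in probability, and that $\tilde Z^n=Z^n-(\bar Z^{n,\rm o},0)$ converges in $\mathcal H^2$.

Since $\tilde Z^n$ is bounded in every $\mathcal H^q$, it converges in every $\mathcal H^q$. Pass to a subsequence with $\|\tilde Z^{n+1}-\tilde Z^n\|_{\mathcal H^n}\le2^{-n}$. Then $\zeta=\sup_n|\tilde Z^n|$ belongs to every $\mathcal H^q$. We have
$$
d\bar Y^n=-\bar f^n\,dt-dK^n+\bar Z^{n,\rm o}dB^{\rm o},\qquad|\bar f^n|\le a+2\lambda|\bar Z^{n,\rm o}|^2,\qquad a:=C+2\lambda\overline{\zeta^2}.
$$
Thus $\bar f^n=a^n+\beta^n\cdot\bar Z^{n,\rm o}$, with $|a^n|\le a$ and $|\beta^n|\le2\lambda|\bar Z^{n,\rm o}|$. Lemma 4.2 now applies to $\bar Y^n$ with $l=L$ and $u=U$. Consequently $Y^n$ converges uniformly in probability to some $Y\in\mathcal S^\infty$ with $L\le\bar Y\le U$.

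**Step 4. Passage to the limit.** The Skorokhod conditions give
$$
\mathsf E\int_0^T(Y^n-Y^m)\,d(K^n-K^m)=\mathsf E\int_0^T(\bar Y^n-\bar Y^m)\,d(K^n-K^m)\le0.
$$
By Itô's formula, $\|Z^n-Z^m\|_{\mathcal H^2}^2\le C\|\sup_t|Y^n_t-Y^m_t|\|_{L^2}$. Hence $Z^n\to Z$ in $\mathcal H^2$, and $\|Z\|_{\rm BMO}\le M$.

Since $N_n\ge n$ and the $|Z^n|^2$ are uniformly integrable, $f^n\to f(\cdot,Y,Z)$ in $L^1(dt\otimes d\mathsf P)$. Therefore $K^n$ converges uniformly in probability to a continuous $\mathbb G$-adapted process $K$, and the first line of (1.1) holds. By Fatou's lemma, the total variation of $K$ is square integrable. Let $K=K^+-K^-$ be its Jordan decomposition.

Along a subsequence, $\bar Y^n$ and $K^n$ converge uniformly almost surely. On a compact interval where $\bar Y>L$, the function $K^n$ is nonincreasing for all large $n$, and hence so is $K$. Thus $dK^+$ does not charge $\{\bar Y>L\}$. In the same way, $dK^-$ does not charge $\{\bar Y<U\}$. ∎

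**Remark 4.4.** Theorem 4.3 does not extend to all subfiltrations. Take $d=1$, $T=2$, $\mathcal G_t=\mathcal F_{(t-1)^+}$, $f=\frac12z^2$ and $\xi=0$. Let $W$ be $\int_0^\cdot(1-s)^{-1/2}dB_s$, stopped on reaching $\pm1$. Put $L_t=2(1-W^2_{(t-1)^+})$ and $U=3$.

Suppose that a bounded solution exists. Since $K$ is $\mathcal F_1$-measurable, the process $\exp(Y_t-K_2+K_t)$ is, conditionally on $\mathcal F_1$, a bounded martingale on $[1,2]$ with terminal value $1$. Hence $Y_t=K_2-K_t$ there. Theorem 2.2, in the Brownian filtration $(\mathcal G_t)_{t\ge1}$, then gives $\mathsf E[Y_t|\mathcal G_t]=L_t$ and $Y_1=2\langle W\rangle_1$. This is a contradiction, because $\langle W\rangle_1$ has the law of the Brownian exit time from $(-1,1)$ and is unbounded.

For the filtrations of Section 2, we do not know whether (H3) can be dropped from Theorem 4.3.

## 5 Non-uniqueness under partial information

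In this section the driver has the following form.

**(H5)** $f(z)=\varphi(|z|)$, where $\varphi:\mathbb R\to[0,\infty)$ is even and differentiable, $\varphi(0)=0$, and $\varphi'$ is Lipschitz with constant $\ell$.

This implies (H1) and (H3). Our second main result is the following.

**Theorem 5.1.** *Assume (H5), $0<d_0<d$ and $\limsup_{r\to\infty}\varphi(r)/r^2>0$. Then there is a terminal value $\xi$, taking finitely many values and satisfying $\bar\xi=0$, with the following properties.*

*(i) For $L=-1$ and $U=0$, equation (1.1) has a continuum of bounded solutions.*

*(ii) For $L=-1$ and $U_t=C(T/2-t)^+$ with $C$ large enough, the set of initial values $Y_0$ of bounded solutions contains a nondegenerate interval.*

We first prove a lemma on matrix products. We then use it to steer a linearized equation to zero from any initial value.

Equip $\mathbb R^4$ with the inner product $\frac14\sum_ix^iy^i$. Products and functions of vectors are taken coordinatewise. Let $\mathcal V$ be the subspace of vectors with sum zero. The orthogonal projection $\Pi$ onto $\mathcal V$ subtracts the mean. An orthonormal basis of $\mathcal V$ is
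$$
\chi_1=(1,1,-1,-1),\qquad\chi_2=(1,-1,1,-1),\qquad\chi_3=(1,-1,-1,1).
$$
Put $\chi_{n+3}=\chi_n$, and define symmetric operators on $\mathcal V$ by $A_nv=\Pi(\chi_nv)$.

The operator $A_n$ annihilates $\chi_n$ and exchanges $\chi_{n+1}$ and $\chi_{n+2}$. Its eigenlines are spanned by $\chi_n$ and $\chi_{n+1}\pm\chi_{n+2}$, with eigenvalues $0$ and $\pm1$. Hence $A_1,A_2,A_3$ have no common eigenvector. Since they are symmetric and $\dim\mathcal V=3$, they have no common invariant subspace other than $\{0\}$ and $\mathcal V$.

Let $\kappa=\tanh\frac12$. A *word* is an element $b\in\{-1,1\}^n$, where $n$ is a multiple of $3$. Set
$$
S_b=(I+\kappa b_1A_1)\cdots(I+\kappa b_nA_n),\qquad x(b)=\sum_{i=1}^nb_i\chi_i .
$$
We call $b$ *closed* if $x(b)=0$.

**Lemma 5.2.** *There are a length $n_0$ and operators $R_b$ on $\mathcal V$, indexed by the words of length $n_0$, such that*
$$
2^{-n_0}\sum_bS_bR_b=I,\qquad\|R_b\|\le\tfrac12,\qquad R_b=0\ \text{ unless $b$ is closed}.
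$$

**Proof.** Define
$$
\Gamma_n(x)=\min_{e\in\mathcal V,\ |e|=1}\ 2^{-n}\sum_{b\in\{-1,1\}^n,\ x(b)=x}|S_b^\top e|.
$$
Concatenating words gives $\Gamma_{n+n'}(x+x')\ge\Gamma_n(x)\Gamma_{n'}(x')$.

**Step 1.** For $e\ne0$ we have
$$
\tfrac12|e+\kappa A_ne|+\tfrac12|e-\kappa A_ne|\ge|e|,
$$
with equality only if both vectors $e\pm\kappa A_ne$ are positive multiples of $e$. Equality in three successive steps would make $e$ a common eigenvector. By compactness, there is $q>1$ such that
$$
2^{-3}\sum_{b\in\{-1,1\}^3}|S_b^\top e|\ge q|e|\qquad\text{for all }e\in\mathcal V.
$$
Iterate this $k$ times. Words of length $3k$ give at most $(k+1)^3$ values of $x(b)$. Hence some $x_k$ satisfies
$$
2^{-3k}\sum_{b\in\{-1,1\}^{3k},\ x(b)=x_k}\|S_b\|\ge q^k(k+1)^{-3}.
$$

**Step 2.** We pass from operator norms to all directions by adding short words, as is usual for irreducible families of matrices (cf. [8]). Let $\mathcal W\subset\mathcal V$ be a subspace. The span of the spaces $S_c^\top\mathcal W$, $c\in\{-1,1\}^3$, contains $\mathcal W$ and each $A_i\mathcal W$. To see this, average over $c$ with the weights $1$ and $c_i$. The span is therefore larger than $\mathcal W$ unless $\mathcal W$ is $\{0\}$ or $\mathcal V$.

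It follows that the vectors $S_c^\top e$, $c\in\{-1,1\}^6$, span $\mathcal V$ whenever $e\ne0$. By compactness, there is $\eta>0$ such that
$$
\sum_{c\in\{-1,1\}^6}|GS_c^\top e|\ge\eta\|G\||e|
$$
for all operators $G$ and all $e$. Consider the concatenated words $(c,b,-c)$, with $b$ as in Step 1. Since $|S_{-c}^\top e|\ge(1-\kappa)^6|e|$, they give
$$
\Gamma_{3k+12}(x_k)\ge2^{-12}(1-\kappa)^6\eta\,q^k(k+1)^{-3}.
$$
Hence $\Gamma_n(x)\ge2$ for some $n$ and $x$.

**Step 3.** Consider the four operators $J=\operatorname{diag}(j_1,j_2,j_3)$ in the basis $(\chi_i)$, where $j_i=\pm1$ and $j_1j_2j_3=1$. They satisfy $JA_iJ=j_iA_i$. Conjugation by $J$ therefore permutes the products $S_b$ and replaces $x(b)$ by $Jx(b)$. Thus $\Gamma_n(Jx)=\Gamma_n(x)$. The four operators sum to zero, so $\Gamma_{n_0}(0)\ge16$ for $n_0=4n$.

**Step 4.** The compact convex set
$$
\Big\{2^{-n_0}\sum_{b\text{ closed}}S_bv_b:\ v_b\in\mathcal V,\ |v_b|\le1\Big\}
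$$
has support function at least $16|e|$, so it contains the ball of radius $16$. Hence $\chi_i=2^{-n_0}\sum_{b\text{ closed}}S_bv_{b,i}$ with $|v_{b,i}|\le1/16$, for $i=1,2,3$. For closed $b$, set $R_b\chi_i=v_{b,i}$. Then $\|R_b\|\le\sqrt3/16$. ∎

Fix $\gamma>0$, and let $(W_u)_{u\ge0}$ be a scalar Brownian motion with its own filtration. Set $\sigma_0=0$ and
$$
\sigma_n=\inf\Big\{u>\sigma_{n-1}:|W_u-W_{\sigma_{n-1}}|=\tfrac1{2\gamma}\Big\}.
$$
On the $n$th *step* $(\sigma_{n-1},\sigma_n]$, put $\chi(u)=\chi_n$ and $A(u)=A_n$.

Group the steps into *blocks* of $n_0$ steps, ending at the times $\tau_k=\sigma_{kn_0}$. The signs of the increments in the $k$th block form a word $b^k$. These words are independent and uniformly distributed. Each is closed with the same probability $p_0<1$. Let $\tau$ be the end of the first block whose word is not closed. Then $\tau<\infty$, the process
$$
m_u=\int_0^{u\wedge\tau}\chi(r)\,dW_r
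$$
is bounded, and $m_\tau$ takes finitely many values. We use the norms of Section 2 on $[0,\infty)$.

**Lemma 5.3.** *Let $v_0\in\mathcal V$, and let $h$ be a $\mathcal V$-valued progressive process that vanishes after $\tau$, with $\|h\|_*<\infty$. Then there is a $\mathcal V\times\mathcal V$-valued solution $(v,\zeta)$ of*
$$
dv_u=-\big(\gamma A(u)\zeta_u+h_u\big)du+\zeta_u\,dW_u\tag{5.1}
$$
*that starts from $v_0$, satisfies $v_\tau=0$, and vanishes after $\tau$. It can be chosen linearly in $(v_0,h)$, with*
$$
\|v\|_\infty+\|\zeta\|_{\rm BMO}\le C_2(|v_0|+\|h\|_*).
$$

**Proof.** First consider a single step with a bounded terminal value $\eta$. Without the term $\gamma A\zeta$, conditional expectation and Itô's formula give a solution with
$$
\|v\|_\infty\le\|\eta\|_{L^\infty}+\|h\|_*,\qquad\|\zeta\|_{\rm BMO}\le\sqrt2\,(\|\eta\|_{L^\infty}+\|h\|_*).
$$
The expected remaining duration of a step is at most $(2\gamma)^{-2}$, so $\|\gamma A\zeta\|_*\le\frac12\|\zeta\|_{\rm BMO}$ on the step. Since $\sqrt2/2<1$, the contraction principle solves (5.1) uniquely in $\mathcal S^\infty\times{\rm BMO}$ on the step. By backward induction the same holds on a block, with
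$$
\|v\|_\infty+\|\zeta\|_{\rm BMO}\le C_1(\|\eta\|_{L^\infty}+\|h\|_*).\tag{5.2}
$$

Suppose that $h=0$ on the $n$th step. Suppose also that the terminal value is $v^+$ or $v^-$ according to the sign of the increment, where $v^\pm$ are known at $\sigma_{n-1}$. Then $v_u=\psi(W_u-W_{\sigma_{n-1}})$, where
$$
\tfrac12\psi''+\gamma A_n\psi'=0,\qquad\psi\big(\pm\tfrac1{2\gamma}\big)=v^\pm .
$$
Solving in an eigenbasis of $A_n$ gives
$$
v_{\sigma_{n-1}}=\tfrac12(I+\kappa A_n)v^++\tfrac12(I-\kappa A_n)v^-.
$$
Let $y$ be bounded and known at $\tau_{k-1}$. On the $k$th block, with $h=0$, the terminal value $R_{b^k}y$ therefore produces the initial value $2^{-n_0}\sum_bS_bR_by=y$.

For general $h$, let $a_k$ be the initial value of the solution on the $k$th block with source $h$ and terminal value $0$. Starting from $v_0$, define forward in time
$$
v_{\tau_k}=R_{b^k}(v_{\tau_{k-1}}-a_k).
$$
Solve (5.1) backward on each block from this terminal value. By linearity, the initial value on the $k$th block is $v_{\tau_{k-1}}$, so the pieces fit together. Since $R_b=0$ for words that are not closed, $v_\tau=0$ and the solution vanishes after $\tau$.

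From $\|R_b\|\le\frac12$ we obtain $|v_{\tau_k}|\le|v_0|+C_1\|h\|_*$ by induction. Thus (5.2) gives a bound that is uniform over the blocks. At any stopping time, the conditional probability that the $i$th subsequent block starts before $\tau$ is at most $p_0^{i-1}$. Summing the squared BMO bounds with these weights proves the estimate. ∎

The same summation shows that $C_3:=\|1_{[0,\tau]}\|_{\rm BMO}$ is finite.

**Proof of Theorem 5.1. Step 1. A time change.** Put $\gamma=\limsup_{r\to\infty}\varphi'(r)/r$. The assumptions give $0<\gamma\le\ell$. Let $C_2,C_3$ be the constants above for this $\gamma$, and let $\varepsilon=1/(4C_2C_3)$. Choose $r_k\ge2^k$ with $|\varphi'(r_k)/r_k-\gamma|\le\varepsilon$.

For $k\ge1$, let $\rho=r_k$ on $[T-2^{-k}T,\,T-2^{-k-1}T)$. The clock $u(t)=\int_{T/2}^t\rho(s)^2ds$ maps $[T/2,T)$ onto $[0,\infty)$. Define a standard Brownian motion by
$$
W_{u(t)}=\int_{T/2}^t\rho(s)\,dB^1_s,
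$$
where $B^1$ is the first coordinate of $B$, which is observed. Put $\varphi_{u(t)}(x)=\varphi(\rho(t)x)/\rho(t)^2$. Each $\varphi_u$ is even, $\varphi_u'$ is $\ell$-Lipschitz, and $|\varphi_u'(\pm1)\mp\gamma|\le\varepsilon$.

**Step 2. Many solutions of a system.** Consider the $\mathcal V$-valued equation
$$
dy_u=-\Pi\varphi_u(z_u)\,du+z_u\,dW_u.\tag{5.3}
$$
Since $\varphi_u$ is even, $\Pi\varphi_u(\chi(u))=0$. Thus $m$ solves (5.3). For $\zeta\in\mathcal V$, set
$$
F_u(\zeta)=\Pi\varphi_u(\chi(u)+\zeta)-\gamma A(u)\zeta .
$$
Then $F_u(0)=0$. Using $\max_i|\zeta^i|\le2|\zeta|$, we find
$$
|F_u(\zeta)-F_u(\zeta')|\le(\varepsilon+2\ell|\zeta|+2\ell|\zeta'|)|\zeta-\zeta'|.
$$

Let $\delta=1/(16\ell C_2)$. Consider the processes $\zeta$ that vanish after $\tau$ and satisfy $\|\zeta\|_{\rm BMO}\le\delta$. Map $\zeta$ to the integrand given by Lemma 5.3 for $(v_0,F(\zeta))$. This map has Lipschitz constant at most $C_2(\varepsilon C_3+4\ell\delta)=\frac12$. It preserves the ball if $|v_0|\le\delta_0:=\delta/(2C_2)$. Let $(v,\zeta)$ correspond to its fixed point.

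For any $x_0\in\mathcal V$, the pair
$$
y=x_0+m+v,\qquad z=(\chi+\zeta)1_{[0,\tau]}
$$
solves (5.3) in $\mathcal S^\infty\times{\rm BMO}$. Its initial value $x=x_0+v_0$ can be any point with $|x-x_0|\le\delta_0$. Its terminal value $x_0+m_\tau$ does not depend on $x$.

**Step 3. The interval $[T/2,T]$.** Let $\theta\in\{1,2,3,4\}$ be the index of the quartile of its law in which the unobserved variable $B^d_{T/4}$ falls. Then $\theta$ is uniform and independent of $\mathcal G_T$. Let $e_1$ be the first basis vector of $\mathbb R^d$. Set $\xi=(x_0+m_\tau)^\theta$ and, for $T/2\le t<T$,
$$
Y_t=y^\theta_{u(t)},\qquad Z_t=\rho(t)z^\theta_{u(t)}e_1,\qquad dK^+_t=0,\qquad dK^-_t=\frac14\sum_{i=1}^4\varphi\big(\rho(t)z^i_{u(t)}\big)dt.
$$
By (5.3), $dY=-f(Z)\,dt+dK^-+Z\,dB$. Since $\tau<\infty$, we have $Y_t=\xi$ for $t$ close to $T$. Since $y\in\mathcal V$, we have $\bar Y_t=0$, and this equals $U_t$ in both (i) and (ii).

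The increments of $K^-$ are nonnegative and $\mathbb G$-adapted. Their total is at most $\frac\ell2\int_0^\tau|z_u|^2du$, which is square integrable. Also $Z\in\mathcal H^2$. We thus have a bounded solution on $[T/2,T]$ with $Y_{T/2}=x^\theta$.

**Step 4. The interval $[0,T/2]$.** For $x\in\mathcal V$, let $(Y^x,Z^x)$ be the bounded solution of the scalar BSDE with driver $\varphi$ and terminal value $x^\theta$ at time $T/2$, in the filtration of $B^d$. It exists by [18]. Linearization and Girsanov's theorem give uniqueness and $\|Y^x-Y^{x'}\|_\infty\le2|x-x'|$. In particular $\|Y^x\|_\infty\le2|x|$. The function
$$
k^x(t)=\bar Y^x_t=\mathsf E\int_t^{T/2}\varphi(Z^x_s)\,ds
$$
is nonincreasing and vanishes on $[T/4,T/2]$.

For (i), take $Y=Y^x-k^x$, $K^+=0$ and $K^-=k^x(0)-k^x$ on $[0,T/2]$. Together with Step 3, this gives a different bounded solution for each $x$ with $|x-x_0|\le\delta_0$.

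For (ii), choose $C$ with $CT/4\ge2(|x_0|+\delta_0)$. Then $0\le k^x\le U$, and we may take $Y=Y^x$ and $K=0$ on $[0,T/2]$. The initial value is $\Psi(x)=Y_0^x$.

It remains to choose $x_0$. The function $\Psi$ is continuous and $\Psi(0)=0$. Suppose that $\Psi(\chi_1)=0$. Then $\varphi(Z^{\chi_1})=0$ almost everywhere, so $Y^{\chi_1}$ is the martingale closed by $\chi_1^\theta=-\operatorname{sgn}B^d_{T/4}$. Hence, for $t<T/4$,
$$
|Z^{\chi_1}_t|=\frac{2}{\sqrt{2\pi(T/4-t)}}\exp\Big(-\frac{(B^d_t)^2}{2(T/4-t)}\Big).
$$
Under $dt\otimes d\mathsf P$, this process charges every open subinterval of $(0,\infty)$. That forces $\varphi\equiv0$, a contradiction.

So $\Psi$ is not constant on the connected space $\mathcal V$, and we can choose $x_0$ at which it is not locally constant. The image under $\Psi$ of the ball $|x-x_0|\le\delta_0$ is then a nondegenerate interval. ∎

We obtain the following classification.

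**Corollary 5.4.** *Assume (H5). Equation (1.1) has a bounded solution for all data satisfying (H2). The solution is unique for all such data if and only if $d_0\in\{0,d\}$ or $\varphi(r)=o(r^2)$ as $r\to\infty$.*

**Proof.** Existence follows from Theorem 4.3, and necessity from Theorem 5.1. The case $d_0\in\{0,d\}$ is Proposition 3.5.

Finally, let $\varphi(r)=o(r^2)$. For $\delta,r>0$, Taylor's formula gives
$$
\delta r|\varphi'(r)|\le\varphi(r)+\varphi(r+\delta r)+\tfrac\ell2\delta^2r^2.
$$
Hence $\limsup_{r\to\infty}|\varphi'(r)|/r\le\ell\delta/2$ for every $\delta$. So (H4) holds and Theorem 3.4 applies. ∎

**Remark 5.5.** The solutions in Theorem 5.1 never touch the lower obstacle. After a change of sign, they show that uniqueness also fails for the one-barrier equation of [11] with the exponential utility driver $-\frac\alpha2|z|^2$, for every $\alpha>0$ and $0<d_0<d$.

## References

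[1] K. Bahlali, S. Hamadène and B. Mezerdi, Backward stochastic differential equations with two reflecting barriers and continuous with quadratic growth coefficient, *Stochastic Process. Appl.* 115 (2005).

[2] N. Bourbaki, *General Topology*, Chapter II, §3, Springer.

[3] P. Briand, R. Elie and Y. Hu, BSDEs with mean reflection, *Ann. Appl. Probab.* 28 (2018).

[4] K. Burdzy, W. Kang and K. Ramanan, The Skorokhod problem in a time-dependent interval, *Stochastic Process. Appl.* 119 (2009).

[5] J. Cvitanić and I. Karatzas, Backward stochastic differential equations with reflection and Dynkin games, *Ann. Probab.* 24 (1996).

[6] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, *Ann. Probab.* 25 (1997).

[7] S. Fan, Y. Hu and S. Tang, Multi-dimensional non-Markovian backward stochastic differential equations of interactively quadratic generators, arXiv:2410.08748.

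[8] D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices, *Israel J. Math.* 170 (2009).

[9] C. Frei and G. dos Reis, A financial market with interacting investors: does an equilibrium exist?, *Math. Financ. Econ.* 4 (2011).

[10] H. Hibon, Y. Hu, Y. Lin, P. Luo and F. Wang, Quadratic BSDEs with mean reflection, *Math. Control Relat. Fields* 8 (2018).

[11] Y. Hu, J. Huang and W. Li, Backward stochastic differential equations with conditional reflection and related recursive optimal control problems, *SIAM J. Control Optim.* 62 (2024).

[12] Y. Hu, P. Imkeller and M. Müller, Utility maximization in incomplete markets, *Ann. Appl. Probab.* 15 (2005).

[13] Y. Hu, R. Moreau and F. Wang, General mean reflected BSDEs, arXiv:2211.01187.

[14] J. Jackson, The reverse Hölder inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems, arXiv:2202.13886.

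[15] J. Jackson and G. Žitković, Existence and uniqueness for non-Markovian triangular quadratic BSDEs, *SIAM J. Control Optim.* 60 (2022).

[16] Yu. Kabanov and C. Stricker, A teachers' note on no-arbitrage criteria, *Séminaire de Probabilités XXXV*, Lecture Notes in Math. 1755, Springer, 2001.

[17] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[18] M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, *Ann. Probab.* 28 (2000).

[19] H. Li, Conditional reflected backward stochastic differential equations with two barriers, arXiv:2601.17250.

[20] H. Li, Conditional reflected backward stochastic differential equations, arXiv:2610.29103.

[21] H. Li and J. Shi, Mean field backward stochastic differential equations with double mean reflections, arXiv:2501.10939.

[22] S. Peng and M. Xu, The smallest $g$-supermartingale and reflected BSDE with single and double $L^2$ obstacles, *Ann. Inst. H. Poincaré Probab. Statist.* 41 (2005).

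[23] R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, *Stochastic Process. Appl.* 118 (2008).

[24] S. Wang, Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game, arXiv:2609.29762.

[25] H. Xing and G. Žitković, A class of globally solvable Markovian quadratic BSDE systems and applications, *Ann. Probab.* 46 (2018).
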